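\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The optimal rate for estimating an attracting threshold of a scalar SDE with small fractional noise in the rough case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar stochastic differential equation with fractional noise of size $\eps$ and Hurst index $H\in(0,1/2)$ is observed continuously on a fixed time interval. If the drift is bounded and is Lipschitz in its parameter as a map into $L^1+L^\infty$, we show that no estimator has a minimax rate faster than $\eps^\gamma$, where $\gamma=\max\{(2-H)/(1-H),(1-H)^{-2}\}$. The maximum likelihood estimator attains this rate when the parameter is the location of an attracting jump of a piecewise Lipschitz drift, and the noiseless system reaches the jump before the observation ends. In that model we find the limit law and prove convergence of moments. The limit is normal for $H<(3-\sqrt5)/2$. For $H>(3-\sqrt5)/2$ it is not normal, and is the maximizer of a fractional Brownian motion of index $(1-H)/(2H)$ with a power drift.
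\end{abstract}

\section{Introduction}

Consider the scalar stochastic differential equation
\begin{equation}\label{SDE}
X_t=x_0+\int_0^tb(X_s,\theta)\,ds+\eps B_t,\qquad t\in[0,T],
\end{equation}
where $B$ is a fractional Brownian motion with Hurst index $H\in(0,1/2)$ and $b$ is bounded and measurable. The numbers $x_0$, $H$ and $\eps\in(0,1]$ are known, and the whole path is observed. The unknown parameter $\theta$ lies in a bounded open interval $\Theta$. Elliptic multiplicative noise reduces to this case (Remark \ref{mult}).

Nakajima \cite{N} treats multidimensional equations with multiplicative noise, $H\in(1/3,1/2)$ and a drift that is smooth in $\theta$. He obtains asymptotic normality and moment convergence of the maximum likelihood estimator at the rate $\eps$. By Girsanov's formula, this rate cannot be improved for \eqref{SDE} as long as the drift is uniformly Lipschitz in $\theta$. Our aim is to determine how far it can be improved when the drift may jump. The answer is
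\begin{equation}\label{rate}
r_\eps=\begin{cases}\eps^{(2-H)/(1-H)},&0<H\le H_*,\\ \eps^{1/(1-H)^2},&H_*\le H<1/2,\end{cases}
\qquad H_*=\frac{3-\sqrt5}{2}=0.3819\ldots
\end{equation}
Theorem \ref{lower} shows that $r_\eps$ is a minimax lower bound for every bounded drift that is Lipschitz in $\theta$ as a map into $L^1(\R)+L^\infty(\R)$. This class contains all location families of bounded variation. Theorem \ref{main} shows that the maximum likelihood estimator attains $r_\eps$ when $\theta$ is an attracting threshold that the noiseless system reaches before time $T$ (Assumption \ref{A2}). The estimator is asymptotically normal for $H<H_*$, although the drift is discontinuous in $\theta$. It is not asymptotically normal for $H>H_*$. The transition point lies inside the range studied in \cite{N}.

For Brownian noise, nonregular problems have a long history, based on the method of Ibragimov and Has'minskii \cite{IH}. Switching problems with small noise have the rate $\eps^2$ (Kutoyants \cite[Chapter 5]{K94}). The threshold of an ergodic diffusion observed up to time $n$ is estimated at the rate $n^{-1}$, and the limiting log-likelihood ratio is a two-sided Brownian motion with drift (Kutoyants \cite{K04,K12}; see Chan \cite{Chan} for autoregressions). This is the closest earlier result. Under Brownian scaling it corresponds to $\eps^4$, the value of \eqref{rate} at $H=1/2$. Fractional Brownian limits arise in cusp estimation (Dachian and Kutoyants \cite{DK}), where their index is set by the order of the cusp.

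For fractional noise, likelihood inference with a smooth drift was developed for long observation times by Kleptsyna and Le Breton \cite{KLB} and Chiba \cite{Chiba}, among others, and for small noise in \cite{NS,N}. Locating a singularity of a deterministic signal in fractional noise has also been studied; see Wishart \cite{Wi}. M\k{a}dry and Gassiat \cite{MG} analyse zero-noise limits for singular drifts, with the same type of rescaling as ours. We know of no earlier optimal rate or limit law for the location of a drift discontinuity in the state variable under fractional noise. Corollary \ref{long} gives the long-time version of our result.

The two rates in \eqref{rate} arise as follows. After magnifying space and time by $n=\eps^{-1/(1-H)}$, the process stays at a distance of order one from the threshold for a time of order $n$. Moving the magnified threshold by $\lambda$ changes the drift on the set of times spent in an interval of length $\lambda$. The resulting information is essentially the energy of this set for the kernel $|s-t|^{-2H}$. Distant pairs of times contribute $n^{2-2H}\lambda^2$, and pairs within a single visit contribute $n\lambda^{(1-H)/H}$. The two terms reach order one together exactly when $(1-H)^2=H$. The main work is a law of large numbers for this energy in the absence of the Markov property.

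Section 2 collects facts on fractional Brownian motion. Section 3 proves a priori estimates for occupation times. In Section 4 we construct the estimator, prove the lower bound and state the limit theorem, which is proved in Section 5.

\section{Preliminaries}

\begin{notation}
We write $x\lesssim y$ for $x\le Cy$. Positive constants $c,C$ may change from line to line and never depend on $\eps$. Put
\[
\beta=\tfrac12-H,\qquad \kappa=\frac{1-H}{H},\qquad n=\eps^{-1/(1-H)},\qquad \delta=\min\{n^{H-1},n^{-1/\kappa}\}.
\]
Then $r_\eps=\delta/n$. The number $n^{2-2H}\delta^2$ equals $1$ if $H\le H_*$ and tends to $0$ otherwise. The number $n\delta^\kappa$ equals $1$ if $H\ge H_*$ and tends to $0$ otherwise. If $H\ge H_*$, let $q=\kappa$. If $H<H_*$, fix $q$ with $1/(1-H)<q<\min\{2,\kappa\}$; then $n\delta^q\to0$. In both cases $1<q<2$ and $n\delta^q\le1$.
\end{notation}

We realize $B$ on the whole line, with $EB_t^2=|t|^{2H}$, as
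\[
B_t=c_H\int_\R\big((t-y)_+^{-\beta}-(-y)_+^{-\beta}\big)\,dV_y .
\]
Here $V$ is a two-sided Brownian motion, and $\F_t$ is generated by its increments before time $t$. For $h\ge0$,
\begin{equation}\label{split}
B_{s+h}-B_s=\mu_s(h)+c_H\int_s^{s+h}(s+h-y)^{-\beta}dV_y,\qquad \mu_s(h):=E[B_{s+h}-B_s\,|\,\F_s].
\end{equation}
The integral is independent of $\F_s$. It is Gaussian with variance $v(h)=v(1)h^{2H}$, and we denote its density by $\varphi_h$. The function $\mu_s$ is smooth on $(0,\infty)$, with $\mu_s'(h)=-\beta c_H\int_{-\infty}^s(s+h-y)^{-1-\beta}dV_y$.

For a bounded measurable function $f$ of time, define
\[
Qf(t)=\frac{t^{-\beta}}{d_H\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}s^\beta f(s)\,ds,\qquad \En_N(f)=\int_0^N Qf(t)^2\,dt,
\]
where $d_H^2=2H\Gamma(\frac32-H)\Gamma(H+\frac12)/\Gamma(2-2H)$. Let $W$ be the Brownian motion in the Volterra representation of $B$ on $[0,\infty)$. The next result is due to Nualart and Ouknine \cite{NO}, and is written in the normalization of \cite{N}.

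\begin{prop}\label{gir}
For bounded measurable $b$, equation \eqref{SDE} has a unique strong solution on $[0,\infty)$. Its law $P_\theta^\eps$ on $C[0,T]$ is equivalent to the law $P^\eps$ of $x_0+\eps B$. If $X$ is the solution with parameter $\theta$ and $f=b(\cdot,\theta')-b(\cdot,\theta)$, then
\begin{equation}\label{LR}
\log\frac{dP_{\theta'}^\eps}{dP_\theta^\eps}(X)=\frac1\eps\int_0^TQ[f(X)](t)\,dW_t-\frac1{2\eps^2}\En_T(f(X)).
\end{equation}
\end{prop}

\begin{lemma}\label{ker}
We have $\En_N(f)=\iint_{[0,N]^2}f(s)f(t)G_N(s,t)\,ds\,dt$ with a symmetric kernel satisfying $G_{nT}(ns,nt)=n^{-2H}G_T(s,t)$. The function $|s-t|^{2H}G_N(s,t)$ extends to a positive continuous function on $(0,N)^2$. It is bounded by
\[
k_H:=(d_H\Gamma(\beta))^{-2}\int_0^\infty\big(x(1+x)\big)^{\beta-1}dx
\]
and equals $k_H$ on the diagonal.
\end{lemma}

\begin{proof}
By Fubini's theorem, for $s<t$,
\[
G_N(s,t)=(d_H\Gamma(\beta))^{-2}\int_t^N(st/y^2)^\beta(y-s)^{\beta-1}(y-t)^{\beta-1}dy .
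\]
Substitute $y=t+(t-s)x$, and use $st/y^2\le1$ and dominated convergence.
\end{proof}

\section{A priori estimates}

In this section
\begin{equation}\label{Y}
Y_t=Y_0+\int_0^ta_s\,ds+B_t,\qquad t\ge0,
\end{equation}
where $Y_0$ is $\F_0$-measurable and $a$ is progressively measurable with $|a|\le M$. The constants do not depend on $Y_0$, and depend on $a$ only through the stated bounds.

The first lemma removes the drift on a short interval. Smoothing by the independent part of \eqref{split} is standard in regularization by noise (see \cite{Le}). The use of It\^o's formula for $y\mapsto E[B_t|\F_y]$ is as in \cite{VZ}.

\begin{lemma}\label{dens}
Let $0\le s<t$, $r\ge0$ and $\Delta=B_{t+r}-B_t$. Let $f$ be a bounded Borel function on $\R^2$ with $\int|f(x,z)|\,dx\le\lambda$ for all $z$. Then
\begin{equation}\label{remove}
\big|E[f(Y_t,\Delta)-f(Y_s+B_t-B_s,\Delta)\,|\,\F_s]\big|\lesssim\lambda(t-s)^{1-2H}.
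\end{equation}
For a bounded Borel function $f$ on $\R$,
\begin{equation}\label{db}
E\big[|f(Y_t)|\,\big|\,\F_s\big]\lesssim\big(1+(t-s)^{-H}\big)\|f\|_{L^1}.
\end{equation}
\end{lemma}

\begin{proof}
First let $f$ be smooth with bounded derivatives. For $y\in[s,t]$ set
\[
(m_y,\Delta_y)=E[(B_t,\Delta)|\F_y],\qquad \Phi(y,x,z)=Ef(x+B_t-m_y,\,z+\Delta-\Delta_y).
\]
The pair $(m_y,\Delta_y)$ is a continuous martingale with deterministic bracket, and $\Phi$ solves its backward Kolmogorov equation. The process $\xi_y=Y_y-B_y+m_y$ satisfies $d\xi_y=a_y\,dy+dm_y$ and $\xi_t=Y_t$. By It\^o's formula, the conditional expectation in \eqref{remove} equals
\[
\int_s^tE[a_y\,\partial_x\Phi(y,\xi_y,\Delta_y)\,|\,\F_s]\,dy .
\]
The variable $\Delta-\Delta_y$ has variance at most $r^{2H}$. Its part $\Delta-\Delta_t$ is independent of $\F_t$ and has variance $v(1)r^{2H}$. So, when $r>0$, the squared correlation of $\Delta-\Delta_y$ and $B_t-m_y$ is at most $1-v(1)$. For every $r\ge0$, the conditional law of $B_t-m_y$ given $\Delta-\Delta_y$ is therefore Gaussian with variance at least $v(1)v(t-y)$. Differentiating its density gives $|\partial_x\Phi|\lesssim\lambda(t-y)^{-2H}$. This is integrable because $H<1/2$, and \eqref{remove} follows.

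Take $f\ge0$ independent of $z$. Since $\sup\varphi_h\lesssim h^{-H}$, we get \eqref{db} for smooth $f\ge0$ when $t-s\le1$. When $t-s>1$, condition first on $\F_{t-1}$. In particular $Y_t$ has a density. If $r>0$, both pairs in \eqref{remove} then have densities, because $\Delta-\Delta_t$ is independent of $\F_t$. Mollification (in $x$ alone if $r=0$) extends both bounds to Borel functions.
\end{proof}

\begin{lemma}\label{up}
Let $|f|\le1$, $\|f\|_{L^1}\le\lambda$ and $N\ge T$. For every Borel set $A\subset(0,N]$,
\begin{equation}\label{lag}
E\iint_{[0,N]^2}\one_{\{|s-t|\in A\}}|f(Y_s)f(Y_t)|\,G_N(s,t)\,ds\,dt\lesssim N\lambda\int_A\min\{1,\lambda(1+r^{-H})\}\,r^{-2H}dr .
\end{equation}
The part of the right-hand side with $r\le1$ is $\lesssim N\lambda^q$. Hence
\[
E\,\En_N(f(Y))\lesssim N^{2-2H}\lambda^2+N\lambda^q .
\]
\end{lemma}

\begin{proof}
Using \eqref{db} twice gives
\[
E|f(Y_s)f(Y_{s+r})|\lesssim\lambda(1+s^{-H})\min\{1,\lambda(1+r^{-H})\}.
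\]
With Lemma \ref{ker} this proves \eqref{lag}. It remains to check that $\int_0^1\min\{1,\lambda r^{-H}\}r^{-2H}dr\lesssim\lambda^{q-1}$. If $H\ge H_*$, substitute $r=\lambda^{1/H}\rho$ and use $1/3<H<1/2$. If $H<H_*$, use $\min\{1,x\}\le x^{q-1}$ and $H(q+1)<1$.
\end{proof}

Now suppose that the drift points towards zero: for some $c_0>0$,
\begin{equation}\label{in}
a_t\sgn Y_t\le-c_0\quad\text{whenever }Y_t\ne0 .
\end{equation}
Considering the last zero of $Y$ in $[s,t]$, if there is one, we obtain
\begin{equation}\label{last}
|Y_t|\le\max\Big\{|Y_s|+|B_t-B_s|-c_0(t-s),\ \sup_{s\le y\le t}\big(|B_t-B_y|-c_0(t-y)\big)\Big\}.
\end{equation}
In particular, after its first zero $|Y_t|$ is at most
\[
S_t:=\sup_{-\infty<y\le t}\big(|B_t-B_y|-c_0(t-y)\big).
\]
The process $S$ is stationary, and it is locally bounded because $B$ grows sublinearly.

\begin{lemma}\label{low}
Assume \eqref{in}. For an interval $I\subset[-1,1]$ of length $\lambda\in(0,1]$, put
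\[
D_t=\one_I(Y_t)\int_0^1\one_I(Y_{t+\lambda^{1/H}\rho})\,d\rho .
\]
There are $c,C>0$, depending only on $H,M,c_0$, such that for all $s\ge0$ and $N>0$,
\[
P\Big(|Y_s|\le c_0N/8,\ \int_s^{s+N}D_t\,dt<cN\lambda\Big)\le Ce^{-cN}.
\]
\end{lemma}

\begin{proof}
By a time shift we may take $s=0$. Let $\omega_k$ be the oscillation of $B$ on $[kR,(k+1)R]$. Since $E\omega_k=CR^H$, we can fix $R\ge3$ with $E\omega_k\le c_0R/8$. We may assume $N\ge R$, so that $m=\lfloor N/R\rfloor\ge N/(2R)$. Put
\[
A_k=\sup_{1\le h\le3}|\mu_{kR}(h)|+\sup_{1\le h\le3}|\mu_{kR}'(h)|.
\]
Call $k$ \emph{good} if $|Y_{kR}|\le c_0R$ and $A_k\le8EA_0$. This event belongs to $\F_{kR}$.

We first show that many indices are good. Both $\omega_k$ and $A_k$ are suprema of Wiener integrals against $V$. Their integrands have $L^2$ norm $\lesssim(1+|k-j|)^{-1-\beta}$ on $[jR,(j+1)R]$, which is summable in $k-j$. Thus $\sum_{0\le k<m}\omega_k$ and $\sum_{0\le k<m}A_k$ are suprema of centred Gaussian variables with variances $\lesssim m$. By Gaussian concentration, outside an event of probability $Ce^{-cm}$,
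\[
\sum_{0\le k<m}\omega_k\le c_0Rm/4,\qquad\sum_{0\le k<m}A_k\le2mEA_0 .
\]
By \eqref{last},
\[
|Y_{(k+1)R}|\le|Y_{kR}|+\omega_k-c_0R\,\one_{\{|Y_{kR}|>c_0R\}} .
\]
Suppose $|Y_0|\le c_0N/8\le c_0Rm/4$. Summing over $k$ shows that at most $m/2$ indices have $|Y_{kR}|>c_0R$. At most $m/4$ have $A_k>8EA_0$. So at least $m/4$ indices are good.

Next we claim that, for some $c_1>0$, the event $\Omega_k=\{\int_{kR+1}^{kR+2}D_t\,dt\ge c_1\lambda\}$ satisfies
\begin{equation}\label{claim}
P(\Omega_k|\F_{kR})\ge c_1\quad\text{if $k$ is good.}
\end{equation}
Take $k=0$. The adapted process
\[
\psi_y=\big(c_H\Gamma(\beta)\Gamma(1-\beta)\big)^{-1}\int_0^y(y-s)^{\beta-1}a_s\,ds
\]
is bounded on $[0,3]$ and satisfies $\int_0^ta_s\,ds=c_H\int_0^t(t-y)^{-\beta}\psi_y\,dy$. By Girsanov's theorem there is a measure $\tilde P$ under which
\[
Y_t=Y_0+\mu_0(t)+c_H\int_0^t(t-y)^{-\beta}d\tilde V_y,\qquad t\le3,
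\]
with $\tilde V$ a Brownian motion independent of $\F_0$. Since $\psi$ is bounded, the Cauchy--Schwarz inequality gives $\tilde P(\Omega_0|\F_0)^2\lesssim P(\Omega_0|\F_0)$. So it suffices to prove \eqref{claim} under $\tilde P$.

Work under $\tilde P(\cdot|\F_0)$ on the good event, and let $t\in[1,2]$. Then $Y_t$ is Gaussian with bounded mean and variance $v(t)$. It lies in the middle half of $I$ with probability at least $c\lambda$. Given such a value of $Y_t$, Gaussian regression and the bound on $\mu_0'$ show that $Y_{t+r}-Y_t$ has second moment $\lesssim r^{2H}$ for $r\le1$. By Chebyshev's inequality, $Y_{t+r}\in I$ with conditional probability at least $1/2$ when $r\le c\lambda^{1/H}$. Hence $\int_1^2D_t\,dt$ has mean at least $c\lambda$. Its second moment is $\lesssim\lambda^2\iint_{[1,2]^2}|s-t|^{-H}ds\,dt\lesssim\lambda^2$. The Paley--Zygmund inequality proves \eqref{claim}.

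Finally, $\Omega_k\in\F_{(k+1)R}$. By Azuma's inequality, $\sum_{0\le k<m}(\one_{\Omega_k}-P(\Omega_k|\F_{kR}))\ge-c_1m/8$ outside an event of probability $e^{-cm}$. If this holds and $m/4$ indices are good, then at least $c_1m/8$ of the events $\Omega_k$ occur.
\end{proof}

\section{Construction of the maximum likelihood estimator and the lower bound}

\begin{assumption}\label{A1}
The drift is measurable and $|b|\le M$ on $\R\times\bar\Theta$. For all $\theta,\theta'\in\bar\Theta$ there is a decomposition $b(\cdot,\theta')-b(\cdot,\theta)=f_1+f_2$ with
\[
\|f_1\|_{L^1}+\sup|f_2|\le M|\theta'-\theta| .
\]
\end{assumption}

This covers bounded drifts with a bounded $\theta$-derivative. It also covers $b(x,\theta)=b_0(x-\theta)$ for every $b_0$ of bounded variation on $\R$.

Let $X$ solve \eqref{SDE} with parameter $\theta$. From now on,
\[
Y_t=n(X_{t/n}-\theta),\qquad f^{(n)}(x)=f(\theta+x/n).
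\]
Since $n\eps=n^H$, the process $Y$ has the form \eqref{Y} with $a_t=b(\theta+Y_t/n,\theta)$. Its noise is the fractional Brownian motion $n^HB_{\cdot/n}$, which we again call $B$ when working with $Y$. By Lemma \ref{ker},
\begin{equation}\label{scale}
\eps^{-2}\En_T(f(X))=\En_{nT}(f^{(n)}(Y)).
\end{equation}

\begin{theorem}\label{lower}
Let $H\in(0,1/2)$ and let Assumption \ref{A1} hold. There is $C>0$ such that, whenever $\eps\in(0,1]$ and $\theta,\theta+r_\eps u\in\bar\Theta$, the Kullback--Leibler divergence satisfies
\begin{equation}\label{KL}
K(P_\theta^\eps,P_{\theta+r_\eps u}^\eps)\le C(u^2+|u|^q).
\end{equation}
Consequently, every estimator $\tilde\theta$ satisfies
\[
\max_{\vartheta\in\{\theta,\theta+r_\eps u\}}P_\vartheta^\eps\big(|\tilde\theta-\vartheta|\ge r_\eps|u|/2\big)\ge\tfrac14e^{-C(u^2+|u|^q)} .
\]
\end{theorem}

\begin{proof}
By \eqref{LR} the divergence is at most $\eps^{-2}E[\En_T(f_1(X))+\En_T(f_2(X))]$. The term with $f_2$ is $\lesssim\eps^{-2}r_\eps^2u^2\le u^2$. The function $f_1$ is bounded by a constant, and $\|f_1^{(n)}\|_{L^1}\le M\delta|u|$. By \eqref{scale} and Lemma \ref{up}, its term is
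\[
\lesssim n^{2-2H}\delta^2u^2+n\delta^q|u|^q\le u^2+|u|^q .
\]
For the second assertion, any test between two laws at divergence $K$ has an error probability of at least $e^{-K}/4$ under one of them \cite[Theorem 2.2]{Ts}. Apply this to the test that selects the parameter nearer to $\tilde\theta$.
\end{proof}

Let $\mathbb{L}_\eps(\theta)=\log(dP_\theta^\eps/dP^\eps)(X)$ be the log-likelihood. For the true value $\theta$, put
\[
\ZZ_\eps(u)=\exp\{\mathbb{L}_\eps(\theta+r_\eps u)-\mathbb{L}_\eps(\theta)\},\qquad u\in\mathbb{U}_\eps:=r_\eps^{-1}(\bar\Theta-\theta).
\]
The squared Hellinger distance is at most $\min\{2,K\}$, so \eqref{KL} gives
\begin{equation}\label{hel}
E|\ZZ_\eps(u)^{1/2}-\ZZ_\eps(u')^{1/2}|^2\lesssim|u-u'|^q .
\end{equation}
Since $q>1$, Kolmogorov's criterion provides a version of the likelihood that is continuous in the parameter. The maximum likelihood estimator $\hat\theta_\eps$ is its smallest maximizer on $\bar\Theta$.

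We now describe the models in which the lower bound is attained.

\begin{assumption}\label{A2}
The drift is $b(x,\theta)=b_-(x)\one_{\{x<\theta\}}+b_+(x)\one_{\{x\ge\theta\}}$, where $b_\pm$ are bounded and Lipschitz, with $b_-\ge c_0$ and $b_+\le-c_0$ for some $c_0>0$. Moreover,
\[
t_\theta:=\int_{x_0}^\theta\frac{dx}{b(x,\theta)}<T\qquad\text{for all }\theta\in\bar\Theta .
\]
\end{assumption}

Here $t_\theta$ is the time at which the noiseless system reaches $\theta$. Assumption \ref{A2} implies Assumption \ref{A1} and \eqref{in}. The simplest example is $b(x,\theta)=-\sgn(x-\theta)$ with $\bar\Theta\subset(x_0-T,x_0+T)$, where $\sgn0=1$.

To state the limit, freeze the coefficients at the threshold:
\begin{equation}\label{frozen}
d\zeta_t=g(\zeta_t)\,dt+dB_t,\qquad\zeta_0=0,\qquad g=b_-(\theta)\one_{(-\infty,0)}+b_+(\theta)\one_{[0,\infty)} .
\end{equation}
Lemmas \ref{erg} and \ref{pair} show that $\zeta_t$ has a limit law as $t\to\infty$, and that this law has a continuous density $p$ with $p(0)>0$. Let $J=b_-(\theta)-b_+(\theta)$, and let $\mathcal N$ be a standard normal variable. Define
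\begin{align*}
\Lambda_1&=J^2p(0)^2\,\En_T(\one_{[t_\theta,T]})&&\text{if }H\le H_*,\\
\Lambda_2&=J^2p(0)(T-t_\theta)\,\frac{2Hk_H\,E|\mathcal N|^{1-\kappa}}{(1-H)(1-2H)}&&\text{if }H\ge H_*.
\end{align*}
These numbers are positive and finite. Set $\Lambda_1=0$ if $H>H_*$ and $\Lambda_2=0$ if $H<H_*$. Let $\GG$ be the continuous centred Gaussian process on $\R$ with $\GG(0)=0$ and
\[
E(\GG(u)-\GG(u'))^2=\Lambda_1|u-u'|^2+\Lambda_2|u-u'|^\kappa .
\]

\begin{theorem}\label{main}
Let $H\in(0,1/2)$ and let Assumption \ref{A2} hold. For every $k>0$,
\begin{equation}\label{mom}
\sup_{0<\eps\le1}\ \sup_{\theta\in\bar\Theta}E_\theta|r_\eps^{-1}(\hat\theta_\eps-\theta)|^k<\infty ,
\end{equation}
so $r_\eps$ is the minimax rate. For every $\theta\in\Theta$, as $\eps\to0$,
\[
r_\eps^{-1}(\hat\theta_\eps-\theta)\xrightarrow{d}\hat u:=\argmax_{u\in\R}\Big\{\GG(u)-\tfrac12\Lambda_1u^2-\tfrac12\Lambda_2|u|^\kappa\Big\},
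\]
and the expectations of all continuous functions of polynomial growth converge. If $H<H_*$, then $\hat u\sim N(0,\Lambda_1^{-1})$. If $H>H_*$, then $\Lambda_2^{1/\kappa}\hat u$ has the law of $\argmax_u\{\tilde B_u-|u|^\kappa/2\}$, where $\tilde B$ is a two-sided fractional Brownian motion with Hurst index $(1-H)/(2H)$.
\end{theorem}

\begin{corollary}\label{long}
Let $H\in(0,1/2)$, and let $dX_t=-\sgn(X_t-\theta)\,dt+dB_t$, $X_0=x_0$, be observed on $[0,n]$. As $n\to\infty$, the minimax rate for $\theta\in\Theta$ is $n^{-\max\{1-H,\,H/(1-H)\}}$. The error of the maximum likelihood estimator, divided by this rate, converges in law and with all moments to $\hat u$, computed with $T=1$, $t_\theta=0$ and $b_\pm=\mp1$.
\end{corollary}

\begin{remark}
For $H>H_*$ the law of $\hat u$ is not normal. Under the measure with density $\exp(\GG(u)-\Lambda_2|u|^\kappa/2)$, the maximizer has the original law of $u+\hat u$, by the Cameron--Martin formula and stationarity of increments. The Cauchy--Schwarz inequality then gives
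\[
P(|\hat u-u|\le R)\ge P(|\hat u|\le R)^2e^{-\Lambda_2|u|^\kappa}\qquad\text{for all }u\in\R,\ R>0.
\]
Since $\kappa<2$, this excludes Gaussian tails.
\end{remark}

\begin{remark}\label{mult}
Suppose the noise term is $\eps\sigma(X_t)\,dB_t$, with $\sigma\in C_b^3(\R)$ and $\inf\sigma>0$. The map $\Sigma(x)=\int_0^xdy/\sigma(y)$ transforms the equation into \eqref{SDE} with drift $(b/\sigma)\circ\Sigma^{-1}$. For $H>1/3$ this is the chain rule for the rough integral used in \cite{N}, and for $H\le1/3$ we take it as the definition of the equation. Assumptions \ref{A1} and \ref{A2} are preserved, the threshold becoming $\Sigma(\theta)$. Hence both theorems remain valid, with limit $\sigma(\theta)\hat u$ and with $\hat u$ computed from the transformed equation.
\end{remark}

\section{Proof of Theorem \ref{main}}

Assumption \ref{A2} is in force. Following \cite{IH}, we prove a tail bound for $\ZZ_\eps$ and identify its finite-dimensional limits. The constants in the first two lemmas are uniform in $\theta\in\bar\Theta$.

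\begin{lemma}\label{hit}
If $0\le t<t_\theta$, then $|Y_{nt}|\to\infty$ in probability. For each $\eta>0$ there are $c,C>0$ such that, outside an event of probability $Ce^{-cn}$,
\[
|Y_s|\le\min\{S_s,\eta n\}\qquad\text{for all }s\text{ with }n(t_\theta+\eta)\le s\le nT.
\]
\end{lemma}

\begin{proof}
Suppose $x_0\le\theta$; the other case is symmetric. Let $x_t$ solve $\dot x_t=b_-(x_t)$, so that $|x_t-\theta|\ge c_0|t-t_\theta|$. Put $B^*=\eps\sup_{t\le T}|B_t|$, with $B$ the noise in \eqref{SDE}. By Gronwall's inequality, $|X_t-x_t|\lesssim B^*$ for $t\le T$ until $X$ first hits $\theta$. This proves the first assertion.

For the second, we may assume $t_\theta+\eta\le T$. If $B^*$ is below a small constant depending on $\eta$, then $X$ hits $\theta$ before time $t_\theta+\eta$. After that, \eqref{last} gives $|Y_s|\le\min\{S_s,2nB^*\}$ for $s\le nT$. The exceptional probability is at most $Ce^{-c/\eps^2}\le Ce^{-cn}$.
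\end{proof}

\begin{lemma}\label{aff}
For all $\eps\in(0,1]$ and $u\in\mathbb{U}_\eps$, we have $E\,\ZZ_\eps(u)^{1/2}\le Ce^{-c|u|^{1/2}}$.
\end{lemma}

\begin{proof}
The left side is at most $1$, and $|u|\lesssim r_\eps^{-1}\le n^2$. So we may assume that $|u|\ge1$ and that $n$ is large. Fix $t_1,t_2$ with $\max_{\bar\Theta}t_\theta<t_1<t_2<T$. Let $\lambda=\min\{1,\delta|u|\}$, and let $I=[0,\lambda)$ if $u>0$ and $I=[-\lambda,0)$ if $u<0$. By Lemmas \ref{hit} and \ref{low}, $\int_{nt_1}^{nt_2}D_t\,dt\ge cn\lambda$ outside an event of probability $Ce^{-cn}$.

The function $f=b(\cdot,\theta+r_\eps u)-b(\cdot,\theta)$ has constant sign, and $|f^{(n)}|\ge2c_0\one_I$. By Lemma \ref{ker}, $G_{nT}$ is nonnegative and is at least $c|s-t|^{-2H}$ on $[nt_1,nt_2+1]^2$. We bound $\Xi:=\En_{nT}(f^{(n)}(Y))$ from below in two ways: by using all pairs of times in this square, and by using only the pairs within distance $\lambda^{1/H}$. Outside the exceptional event,
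\[
\Xi\gtrsim n^{-2H}\Big(\int_{nt_1}^{nt_2}D_t\,dt\Big)^2+\lambda^{(1-2H)/H}\int_{nt_1}^{nt_2}D_t\,dt
\gtrsim n^{2-2H}\lambda^2+n\lambda^\kappa\ge\min\{|u|,n\}.
\]
By \eqref{LR} and \eqref{scale}, $E[\ZZ_\eps(u)^{1/2}e^{\Xi/8}]=1$. Hence, for every $y>0$,
\[
E\,\ZZ_\eps(u)^{1/2}\le e^{-y/8}+P(\Xi<y)^{1/2}.
\]
Take $y=c|u|^{1/2}$ and use $n\gtrsim|u|^{1/2}$.
\end{proof}

In the next three lemmas $\theta$ is fixed. We begin with an averaging result, using a backward construction in the manner of Loynes \cite{Lo}.

\begin{lemma}\label{erg}
The solution of \eqref{frozen} has a limit law with a continuous density $p$. For $h\in(0,1]$ there are continuous functions $p_h$ with $\sup|p_h-p|\lesssim h^{1-2H}$ such that, for $t\in[0,T]$,
\[
\frac1n\int_0^{nt}\varphi_h(Y_s+\mu_s(h))\,ds\longrightarrow p_h(0)(t-t_\theta)_+\quad\text{in }L^1 .
\]
\end{lemma}

\begin{proof}
Let $\zeta^s$ denote the solution of the equation in \eqref{frozen} started from $0$ at time $s$. Fix $\eta\in(0,1]$. Let $O_{s,L}$ be the smaller of the times that $\zeta^{s-L}$ spends in $[-\eta,0)$ and in $[0,\eta)$ during $[s-L,s]$. By Lemma \ref{low} and stationarity,
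\[
\pi(L):=P(JO_{s,L}\le S_{s-L})
\]
does not depend on $s$ and tends to $0$ as $L\to\infty$.

Suppose that $dU=(g(U)+e)\,dt+dB$ on $[s-L,s]$, with $\int_{s-L}^s|e_y|\,dy\le\eta$. We claim that
\begin{equation}\label{forget}
|U_s-\zeta_s^{s-L}|\ge2\eta\quad\Longrightarrow\quad JO_{s,L}\le|U_{s-L}| .
\end{equation}
Since $g$ is nonincreasing, $d=U-\zeta^{s-L}$ satisfies $|d|'\le-|g(U)-g(\zeta^{s-L})|+|e|$ almost everywhere. If $|d_s|\ge2\eta$, then $|d|\ge\eta$ throughout, so $d$ has constant sign. If $d\ge\eta$, then $|g(U)-g(\zeta^{s-L})|=J$ whenever $\zeta^{s-L}\in[-\eta,0)$. If $d\le-\eta$, the same holds whenever $\zeta^{s-L}\in[0,\eta)$. Integration proves \eqref{forget}.

Take $s=0$ and $U=\zeta^{-L'}$ with $L'>L$. Since $|U|\le S$, we get $P(|\zeta_0^{-L'}-\zeta_0^{-L}|\ge2\eta)\le\pi(L)$. Thus $\zeta_0^{-L}$, which has the law of $\zeta_L$, converges in probability to a variable $\bar\zeta$. Put $p_h(x)=E\varphi_h(x-\bar\zeta-\mu_0(h))$. Apply \eqref{remove} to $\zeta^{-L}$ between the times $0$ and $h$, and let $L\to\infty$. For continuous $f$ with compact support,
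\[
\Big|Ef(\bar\zeta)-\int fp_h\,dx\Big|\lesssim h^{1-2H}\|f\|_{L^1}.
\]
So $p_h$ converges uniformly as $h\to0$, at the stated rate, to a density $p$ of $\bar\zeta$.

Now let $s=nt'$ with $t'\in[0,T]$. If $t'<t_\theta$, then $\varphi_h(Y_s+\mu_s(h))\to0$ in $L^1$ by Lemma \ref{hit}. If $t'>t_\theta$, apply \eqref{forget} to $U=Y$. Here $|e|\lesssim|Y|/n$, and $|Y|\le S$ on $[s-L,s]$ with probability tending to one. Therefore
\[
\limsup_{n\to\infty}P(|Y_s-\zeta_s^{s-L}|\ge2\eta)\le\pi(L).
\]
The process $\varphi_h(\zeta_s^{s-L}+\mu_s(h))$ is a fixed functional of the shifted increments of $V$. By the ergodic theorem, its time averages converge in $L^1$ to its mean, and this mean tends to $p_h(0)$ as $L\to\infty$. Since $\varphi_h$ is bounded and Lipschitz, the result follows on letting $n\to\infty$, then $L\to\infty$, then $\eta\to0$.
\end{proof}

Fix a bounded interval $I$, on which constants may now depend. Put
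\[
\ell=\delta^{1/H},\qquad F(s)=\one_{\delta I}(Y_s),\qquad\chi(\rho)=E(|I|-|B_\rho|)_+ .
\]

\begin{lemma}\label{pair}
For $\rho\ge0$ and $t\in[0,T]$,
\[
\frac1{n\delta}\int_0^{nt}F(s)F(s+\ell\rho)\,ds\longrightarrow p(0)(t-t_\theta)_+\,\chi(\rho)\quad\text{in }L^1 .
\]
Moreover, $p(0)>0$.
\end{lemma}

\begin{proof}
Let $r=\ell\rho$, which is at most $1$ for large $n$, and let $\Delta(s)=B_{s+r}-B_s$. Then $|Y_{s+r}-Y_s-\Delta(s)|\le Mr=o(\delta)$. Let $I_+$ and $I_-$ be $I$ enlarged and shrunk by $Mr/\delta$ at each end. Then $\delta^{-1}F(s)F(s+r)$ lies between the two variables
\[
\Psi_s=f_\pm(Y_s,\Delta(s)),\qquad f_\pm(x,z)=\delta^{-1}\one_{\delta I}(x)\one_{\delta I_\pm}(x+z).
\]
It suffices to find the limit of $n^{-1}\int_0^{nt}\Psi_s\,ds$ for either sign.

Fix $h\in(0,1]$. For integers $k\ge1$ set $U_k=\int_k^{k+1}(\Psi_s-E[\Psi_s|\F_{s-h}])\,ds$. Since $0\le\Psi_s\le F(s)/\delta$, two applications of \eqref{db} give $EU_k^2\le C_h$. Also $U_k$ is $\F_{k+2}$-measurable and $E[U_k|\F_{k-1}]=0$, so $EU_kU_j=0$ for $|k-j|\ge3$. The incomplete blocks at the two ends are bounded in $L^1$. Hence
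\begin{equation}\label{mart}
\frac1n\int_0^{nt}\Psi_s\,ds-\frac1n\int_h^{nt+h}E[\Psi_s|\F_{s-h}]\,ds\longrightarrow0\quad\text{in }L^1 .
\end{equation}

Write $\xi=Y_{s-h}+\mu_{s-h}(h)$. By \eqref{remove},
\[
E[\Psi_s|\F_{s-h}]=E[f_\pm(\xi+N_1,\Delta(s))|\F_{s-h}]+O(h^{1-2H}),
\]
where $N_1$ is the integral in \eqref{split} over $[s-h,s]$. Decompose $\Delta(s)=N_0+N_2$ with $N_0=\mu_{s-h}(h+r)-\mu_{s-h}(h)$. Then $E|N_0|\le C_hr=o(\delta)$, and the Gaussian pair $(N_1,N_2)$ is independent of $\F_{s-h}$. We have $v(r)\le EN_2^2\le r^{2H}=\rho^{2H}\delta^2$ and
\[
2EN_1N_2=v(h+r)-v(h)-EN_2^2=O(\delta^2),
\]
with constants depending on $h$ and $\rho$. Given $N_2$, the variable $N_1$ is thus Gaussian with mean $O(|N_2|)$ and variance $v(h)-O(\delta^2)$; for $\rho=0$ this is trivial. So the conditional density of $\xi+N_1$ on $\delta I$ is $\varphi_h(\xi)+O(\delta+|N_2|)$. Also $\int f_\pm(x,z)\,dx=(|I|-|z|/\delta)_++o(1)$ uniformly in $z$. It follows that, uniformly in $s$,
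\[
E[f_\pm(\xi+N_1,\Delta(s))|\F_{s-h}]=\varphi_h(\xi)\,E\big[(|I|-|\Delta(s)|/\delta)_+\,\big|\,\F_{s-h}\big]+o(1).
\]
The last conditional expectation has mean $\chi(\rho)$, by self-similarity. Its $L^1$ distance from this mean is at most $2E|N_0|/\delta$, which tends to $0$.

Combining this with \eqref{mart} and Lemma \ref{erg} gives
\[
\limsup_{n\to\infty}E\Big|\frac1n\int_0^{nt}\Psi_s\,ds-p(0)(t-t_\theta)_+\chi(\rho)\Big|\lesssim h^{1-2H},
\]
with a constant independent of $h$. Let $h\to0$. Finally take $I=[0,1)$ and $\rho=0$. By Lemmas \ref{hit} and \ref{low}, $\int_0^{nT}F\,ds\ge cn\delta$ with probability tending to one. Hence $p(0)>0$.
\end{proof}

\begin{lemma}\label{LLN}
As $\eps\to0$, $J^2\En_{nT}(F)\to\Lambda_1|I|^2+\Lambda_2|I|^\kappa$ in probability.
\end{lemma}

\begin{proof}
We split the double integral of Lemma \ref{ker} according to the lag $|s-t|$. Fix a small $\eta>0$ and a large $K$.

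\emph{Lags above $\eta n$.} Let $\nu_n(dt)=\delta^{-1}F(nt)\,dt$ on $[0,T]$. This part equals
\[
n^{2-2H}\delta^2\iint_{|s-t|>\eta}G_T(s,t)\,\nu_n(ds)\,\nu_n(dt).
\]
By Lemma \ref{pair} with $\rho=0$, the measure $\nu_n$ converges weakly, in probability, to $p(0)|I|\one_{[t_\theta,T]}\,dt$. The integrand is bounded and almost everywhere continuous. So this part converges in probability, and its limit tends to $\Lambda_1|I|^2/J^2$ as $\eta\to0$.

If $H<H_*$, Lemma \ref{up} shows that the remaining lags have expectation $\lesssim n\delta^q+\eta^{1-2H}$. Since $n\delta^q\to0$, this finishes the proof in that case. Assume from now on that $H\ge H_*$, so that $n\delta\ell^{1-2H}=n\delta^\kappa=1$.

\emph{Lags between $K\ell$ and $\eta n$.} By \eqref{lag} and $H>1/3$, the expectation of this part is
\[
\lesssim n\delta^2\big((\eta n)^{1-2H}+(K\ell)^{1-3H}\big)\le\eta^{1-2H}+K^{1-3H}.
\]

\emph{Lags below $K\ell$.} Put $k_n(s,\rho)=(\ell\rho)^{2H}G_{nT}(s,s+\ell\rho)$, with value $0$ if $s+\ell\rho\ge nT$. This part equals
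\[
2\int_0^K\rho^{-2H}\,\frac1{n\delta}\int_0^{nT}F(s)F(s+\ell\rho)\,k_n(s,\rho)\,ds\,d\rho .
\]
By Lemma \ref{ker}, $0\le k_n\le k_H$, and $k_n\to k_H$ uniformly for $\rho\le K$ and $s/n$ in compact subsets of $(0,T)$. Since $EF(s)\lesssim\delta(1+s^{-H})$, replacing $k_n$ by $k_H$ costs $o(1)$ in $L^1$. By Lemma \ref{pair} and dominated convergence, the $L^1$ limit is
\[
2k_Hp(0)(T-t_\theta)\int_0^K\rho^{-2H}\chi(\rho)\,d\rho .
\]
Writing $\chi(\rho)=E(|I|-\rho^H|\mathcal N|)_+$ and rescaling $\rho$, we find
\[
\int_0^\infty\rho^{-2H}\chi(\rho)\,d\rho=|I|^\kappa E|\mathcal N|^{1-\kappa}\int_0^1\rho^{-2H}(1-\rho^H)\,d\rho=\frac{H\,|I|^\kappa E|\mathcal N|^{1-\kappa}}{(1-H)(1-2H)} .
\]
Let $K\to\infty$ and $\eta\to0$.
\end{proof}

We can now prove Theorem \ref{main}. Choose $\alpha\in(1,2)$ with $q(\alpha-1)>1$. H\"older's inequality gives $E|U|^\alpha\le(E|U|)^{2-\alpha}(EU^2)^{\alpha-1}$ for any variable $U$. By \eqref{hel} and Lemma \ref{aff}, for every integer $j$ and all $u,u'\in[j,j+1]\cap\mathbb{U}_\eps$,
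\[
E|\ZZ_\eps(u)^{1/2}-\ZZ_\eps(u')^{1/2}|^\alpha\lesssim e^{-c|j|^{1/2}}|u-u'|^{q(\alpha-1)},\qquad E\,\ZZ_\eps(u)^{\alpha/2}\lesssim e^{-c|j|^{1/2}} .
\]
By Kolmogorov's criterion, the supremum of $\ZZ_\eps^{\alpha/2}$ over this interval has expectation $\lesssim e^{-c|j|^{1/2}}$. Since $\ZZ_\eps(0)=1$, summing over $j$ gives
\[
P\big(|r_\eps^{-1}(\hat\theta_\eps-\theta)|\ge R\big)\le P\Big(\sup_{|u|\ge R}\ZZ_\eps(u)\ge1\Big)\le Ce^{-cR^{1/2}},
\]
uniformly in $\eps$ and $\theta$. This proves \eqref{mom}.

Fix $\theta\in\Theta$. By \eqref{LR}, $\log\ZZ_\eps(u)=M_\eps(u)-\frac12\langle M_\eps(u)\rangle$, where $M_\eps(u)$ is the terminal value of a continuous martingale and $M_\eps(0)=0$. For $u'<u$, the two drifts differ by $(b_--b_+)\one_{[\theta+r_\eps u',\theta+r_\eps u)}$, and $b_--b_+=J+O(r_\eps)$ on this interval. The kernel $G_T$ is positive, so \eqref{scale} and Lemma \ref{LLN} with $I=[u',u)$ give
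\[
\langle M_\eps(u)-M_\eps(u')\rangle\longrightarrow E(\GG(u)-\GG(u'))^2\quad\text{in probability.}
\]
By polarization, all joint brackets converge to the covariances of $\GG$. Every linear combination of the $M_\eps(u)$ is a Brownian motion evaluated at its bracket, and is therefore asymptotically normal. Hence the finite-dimensional laws of $\ZZ_\eps$ converge to those of $\exp(\GG(u)-\frac12E\GG(u)^2)$. By \eqref{hel}, the convergence holds in $C[-R,R]$ for every $R$.

The process $\GG(u)-\frac12E\GG(u)^2$ tends to $-\infty$ as $|u|\to\infty$. It is continuous and Gaussian with nondegenerate increments, so its maximizer is almost surely unique \cite[Lemma 2.6]{KP}. The maximizers of $\ZZ_\eps$ are tight, and they converge in law to $\hat u$ by the argmax theorem \cite[Theorem 2.7]{KP}. Convergence of moments follows from \eqref{mom}. For $H<H_*$ we have $\GG(u)=\Lambda_1^{1/2}u\mathcal N$, so $\hat u=\Lambda_1^{-1/2}\mathcal N$. For $H>H_*$ the stated form follows by self-similarity. This proves Theorem \ref{main}. \qed

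\begin{proof}[Proof of Corollary \ref{long}]
The process $Y=X-\theta$ satisfies \eqref{Y} and \eqref{in} with $a=g(Y)$. The log-likelihood ratio at $\theta+\delta u$ has bracket $4\En_n(\one_{\delta I}(Y))$, where $I$ is the interval between $0$ and $u$. This is the quantity studied above, with $T=1$. By \eqref{last},
\[
|Y_s|\le|x_0-\theta|+\min\Big\{S_s,\ 2\sup_{0\le t\le n}|B_t|\Big\},\qquad 0\le s\le n .
\]
This replaces Lemma \ref{hit}, with $t_\theta=0$ and with $S$ increased by a constant. The rest of the proofs of Theorems \ref{lower} and \ref{main} is unchanged.
\end{proof}

\end{document}
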